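\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs,mathtools,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf The Minimal Horizon for Local Observability of Two-Layer ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the weights of a neural network are regarded as the state of a dynamic system, a basic question is how many measurements distinguish this state from its neighbors. For two-layer networks with $m$ inputs, $n$ rectified linear units (ReLUs) and unit output weights, Yang, Lopez and M\"uller established local observability with $mn$ measurements, the fewest that the observability rank condition allows. We determine the true minimal horizon. For every non-singular $n\times n$ weight matrix it equals $n+\lceil\log_2n\rceil+1$, except for a sparse set of widths $n$, where it is at most one smaller. For every matrix of full column rank it is $m+\log_2n+O(1)$. For columns in general position and any width, it is $(1+O(m^{-1/3}))\max\{m,n\}$. Finally, every nonzero weight matrix that is locally observable at all is locally observable with horizon $m+3n+2$.
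\end{abstract}

\section{INTRODUCTION}

The training of a feedforward neural network (FNN) can be posed as a state estimation problem, in which the weights form a constant state and each training sample is a measurement \cite{singhal,bemporad}. Since hidden nodes can be permuted, the appropriate uniqueness property for this state is local observability. The standard test for it is the observability rank condition \cite{hermann,nijmeijer}, which needs at least as many scalar measurements as there are weights.

Yang, Lopez and M\"uller \cite{yang1} applied this test to two-layer ReLU networks with $m$ inputs, $n$ hidden nodes and unit output weights. Their main theorem states that, for $m=n$, every non-singular weight matrix is locally observable, and its proof gives an input sequence of length $n^2$. In \cite{yang2}, they extended the result, with length $mn$, to all weight matrices whose activation patterns span $\R^n$. Related questions have been studied for the larger class of networks with biases and free output weights. Stock and Gribonval \cite{stock} proved local identifiability, up to scaling, from $(m+1)(n+1)$ samples when no hidden node is trivial and no two are proportional. Rank tests for deep networks were given in \cite{bona}. Xia and Xu \cite{xia} identified a given network globally from $(2n+2)nm$ tailored samples and asked for the minimal number. The parameters that represent the same function were described in \cite{petzka,rama}. All of the sample bounds above are at least the number of hidden weights.

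In this paper, we keep the model and the definition of local observability of \cite{yang1}, and study the length $N^*(W)$ of a shortest input sequence that distinguishes the weight matrix $W$ from its neighbors. This is a local version of the teaching dimension \cite{goldman}. Our main result is that every non-singular $W\in\R^{n\times n}$, $n\ge2$, satisfies
\begin{align}\label{eq-main}
N^*(W)=n+\lceil\log_2n\rceil+1,
\end{align}
unless $2^{q-1}<n\le2^{q-1}+q$ for $q=\lceil\log_2n\rceil$. For these exceptional widths we determine $N^*(W)$ only up to one. We then treat rectangular matrices. We find $N^*(W)$ up to an additive constant for full column rank, with the sharp leading constant for columns in general position, and up to a constant factor for all other nonzero locally observable matrices.

The short sequences use inputs at which many ReLUs are not differentiable. Such inputs were used for a different purpose, namely to locate weights, in \cite{rolnick}. Our uniqueness proofs construct a nonnegative combination of the measurements that vanishes at the true weights, a classical device in the recovery of positive measures (see, e.g., \cite{decastro}). One construction uses the characteristic generators of Koetter and Vardy \cite{koetter}. The lower bounds adapt B\'ar\'any's proof of the colorful Carath\'eodory theorem \cite{barany} and the counting argument of Hansel \cite{hansel} and of Katona and Szemer\'edi \cite{katona}.

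Section~\ref{sec-prelim} fixes the setting. Section~\ref{sec-analysis} proves (\ref{eq-main}) and then designs inputs for networks of any width. Section~\ref{sec-num} evaluates the bounds for some network sizes.

\section{PRELIMINARIES AND SETUP}\label{sec-prelim}

We write $\Z_{[a,b]}$ for the integers from $a$ to $b$, $\mathrm{I}_m$ for the identity matrix, $e_k$ for its columns, and $\one_m$ for the all ones vector. The ReLU is $\sigma(a)=\max(0,a)$, applied element-wise to vectors. We set $\chi(a)=1$ for $a>0$ and $\chi(a)=0$ otherwise. We repeatedly use that, for $g\in[0,1]$,
\begin{align}\label{eq-kink}
\sigma(a)-ga\ge0,
\end{align}
where for $g\in(0,1)$ equality holds only at $a=0$.

\subsection{Two-layer Feedforward Neural Networks}

The FNN with weight matrix $W=[w_1,\ldots,w_n]\in\R^{m\times n}$ computes $h(W,u)=\sum_{j=1}^n\sigma(u^\top w_j)$ for $u\in\R^m$. As in \cite{yang1}, we associate with it the system
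\begin{align}\label{eq-system}
W_{t+1}=W_t,\qquad y_t=h(W_t,u_t).
\end{align}
An input sequence of length $N$ is written as a matrix $U=[u_1,\ldots,u_N]^\top$. The resulting outputs form the observability mapping
\begin{align*}
\mathscr{H}_U(W)=\sum_{j=1}^n\sigma(Uw_j)\in\R^N.
\end{align*}

\subsection{Local Observability and the Minimal Horizon}

\begin{definition}[cf.\ {\cite[Defs.~1 and 2]{yang1}}]\label{def-pe}
The sequence $U$ is persistently exciting (PE) for $W$ if $\mathscr{H}_U(W')\ne\mathscr{H}_U(W)$ for all $W'\ne W$ in some neighborhood of $W$. The state $W$ of (\ref{eq-system}) is locally observable if it has a PE sequence.
\end{definition}

\begin{definition}
The minimal horizon $N^*(W)$ is the smallest length of a PE sequence for $W$.
\end{definition}

In \cite{yang2}, the term PE is reserved for sequences that satisfy the rank condition. We always use it in the sense of Definition~\ref{def-pe}.

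\section{LOCAL OBSERVABILITY ANALYSIS OF FNNS}\label{sec-analysis}

We first replace the rank condition by an exact criterion. We then apply this criterion to linearly independent weights, and afterwards to networks of any width.

\subsection{Motivating Example and Problem Formulation}

\begin{example}
Let $W=\mathrm{I}_n$ and apply the inputs $e_1,\ldots,e_n$ and $\one_n$. For $W'=(w'_{k,j})$ close to $W$,
\begin{align*}
\sum_{k=1}^nh(W',e_k)-h(W',\one_n)=\sum_{k,j}\sigma(-w'_{k,j}).
\end{align*}
If $W'$ and $W$ have the same outputs, the left-hand side is zero. This single equation restricts all $n^2-n$ off-diagonal weights at once, an effect that no Jacobian matrix captures.
\end{example}

To account for this effect, fix $W$ and $U$. Set $a_j\coloneqq\sigma(Uw_j)$, and define $F_j:\R^m\to\R^N$ by
\begin{align}\label{eq-F}
F_j(\delta)_i\coloneqq\begin{cases}
u_i^\top\delta,&u_i^\top w_j>0,\\
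\sigma(u_i^\top\delta),&u_i^\top w_j=0,\\
0,&u_i^\top w_j<0.
\end{cases}
\end{align}
The map $F_j$ is continuous and positively homogeneous, and
\begin{align}
\sigma(U(w_j+\delta))&=a_j+F_j(\delta)\quad\text{for all small }\delta,\label{eq-local}\\
F_j(\delta+\tau w_j)&=F_j(\delta)+\tau a_j\quad\text{for all }\delta,\ \tau\in\R.\label{eq-shift}
\end{align}
Summing (\ref{eq-local}) over $j$ and using homogeneity gives the following criterion.

\begin{lemma}\label{lem-crit}
The sequence $U$ is PE for $W$ if and only if
\begin{align}\label{eq-crit}
F_1(\delta_1)+\cdots+F_n(\delta_n)=0
\end{align}
implies $\delta_1=\cdots=\delta_n=0$.
\end{lemma}

\subsection{The Minimal Horizon for Linearly Independent Weights}

Throughout this subsection, $q\coloneqq\lceil\log_2n\rceil$. We begin with an explicit input sequence.

\begin{theorem}\label{th-upper}
Let $W\in\R^{m\times n}$ have full column rank. Let $T\in\R^{m\times m}$ be non-singular with $W$ as its first $n$ columns, and let $S\in\{-1,1\}^{q\times m}$ be such that its first $n$ columns are distinct. Then the sequence
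\begin{align}\label{eq-design}
U=BT^{-1},\qquad B=\begin{bmatrix}\mathrm{I}_m\\ \one_m^\top\\ S\end{bmatrix},
\end{align}
of length $m+q+1$ is PE for $W$. If the row $-\one_m^\top$ is appended to $B$, then every $W'\in\R^{m\times n}$ with the same outputs as $W$ is a column permutation of $W$.
\end{theorem}

\begin{proof}
Let $W'$ have the same outputs as $W$, and write $X=T^{-1}W'=[x_1,\ldots,x_n]$, with entries $x_{k,j}$. Let $s_l^\top$ be the $l$th row of $S$. Since $T^{-1}W=[e_1,\ldots,e_n]$, we have
\begin{align}
\textstyle\sum_j\sigma(x_{k,j})&=\begin{cases}1,&k\le n,\\0,&k>n,\end{cases}\label{eq-u1}\\
\textstyle\sum_j\sigma(\one_m^\top x_j)&=n,\label{eq-u2}\\
\textstyle\sum_j\sigma(s_l^\top x_j)&=\textstyle\sum_{k\le n}\sigma(s_{l,k}),\quad l\in\Z_{[1,q]}.\label{eq-u3}
\end{align}
Moreover, $\one_m^\top x_j\ge0$ for all $j$. For the first claim this holds because $W'$ is close to $W$. For the second it holds because the appended row yields $\sum_j\sigma(-\one_m^\top x_j)=0$.

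Now (\ref{eq-u1}) and (\ref{eq-u2}) give $\sum_{k,j}x_{k,j}=n=\sum_{k,j}\sigma(x_{k,j})$, so $X$ is nonnegative. By (\ref{eq-u1}), each of its first $n$ rows sums to one and the other rows vanish. Nonnegativity also gives
\begin{align}\label{eq-u4}
\sigma(s_l^\top x_j)\le\textstyle\sum_k\sigma(s_{l,k})x_{k,j},
\end{align}
with strict inequality if $s_l$ takes both signs on the support of $x_j$. By (\ref{eq-u3}), the two sides of (\ref{eq-u4}) have the same sum over $j$. Hence every $s_l$ is constant on the support of every $x_j$.

Since the first $n$ columns of $S$ are distinct, each $x_j$ has at most one nonzero entry. As $n$ rows sum to one, $X$ is a column permutation of $[e_1,\ldots,e_n]$. Thus $W'$ is a column permutation of $W$, and it equals $W$ if it is close enough to $W$.
\end{proof}

The lower bounds rest on two lemmas. We say that an input $u$ \emph{separates} $j$ and $k$ if $(u^\top w_j)(u^\top w_k)<0$. The first lemma combines a dimension count with a variant of the argument in \cite{hansel,katona}.

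\begin{lemma}\label{lem-count}
Let $U\in\R^{N\times m}$ be PE for $W\ne0$. Then $a_1,\ldots,a_n$ are linearly independent, and
\begin{align*}
N\ge\max\{m,\ n,\ m+\log_2n-12\}.
\end{align*}
\end{lemma}

\begin{proof}
Suppose that $w_k\ne0$, $j\ne k$, and no input separates $j$ and $k$. Replacing $(w_j,w_k)$ by $(w_j+\tau w_k,(1-\tau)w_k)$ with $\tau\in(0,1)$ then changes no output, a contradiction. Since $W\ne0$, it follows that all columns are nonzero and that every pair is separated by some input. Taking $\delta_j=\tau_jw_j$ in Lemma~\ref{lem-crit} shows that the $a_j$ are independent, so $N\ge n$.

Let $D_i$ be the number of $j$ with $u_i^\top w_j\ne0$, and let $E=\{i:D_i\ge1\}$. Consider the tuples $(\delta_1,\ldots,\delta_n)$ such that $u_i^\top\delta_j=0$ whenever $u_i^\top w_j=0$. They form a linear space of dimension at least $mn-\sum_i(n-D_i)$. On this space the left-hand side of (\ref{eq-crit}) is linear and injective, and its entries outside $E$ vanish. The dimension is therefore at most $|E|$, that is,
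\begin{align}\label{eq-dim}
\sum_{i\in E}(D_i-1)\le n(N-m).
\end{align}
In particular, $N\ge m$.

Let $E_j=\{i:u_i^\top w_j\ne0,\ D_i\ge2\}$ and $\gamma_j=\sum_{i\in E_j}(1-1/D_i)$. The left-hand side of (\ref{eq-dim}) equals $\sum_j\gamma_j$. List $E_j$ by nondecreasing $D_i$. Let $\kappa_j$ be the largest $\kappa$ for which the $\kappa$th element has $D_i\le\kappa^2$, with $\kappa_j=0$ if there is none. Let $E_j'$ consist of the first $\kappa_j$ elements. Since $D_i\ge2$ on $E_j$ and $\sum_{\kappa\ge1}\kappa^{-2}<2$,
\begin{align}\label{eq-gamma}
\gamma_j\ge\kappa_j/2+|E_j\setminus E_j'|-2.
\end{align}

Give each input an independent uniform random sign. Say that $j$ survives if $u_i^\top w_j$ has the sign given to $u_i$ for all $i\in E_j\setminus E_j'$. This has probability $2^{-|E_j\setminus E_j'|}$. If $j$ and $k$ both survive, any input separating them has its index in $E_j'\cup E_k'$. The inputs indexed by $E_j'$ separate $j$ from at most $\kappa_j^3$ other nodes. Hence the number $M$ of survivors with $\kappa_j=\kappa$ satisfies $\binom M2\le M\kappa^3$, so $M\le2\kappa^3+1$. Taking expectations and using (\ref{eq-gamma}), we obtain
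\begin{align*}
\sum_j2^{-\gamma_j}\le4\sum_{\kappa\ge0}(2\kappa^3+1)2^{-\kappa/2}<4\cdot836<2^{12}.
\end{align*}
By Jensen's inequality, $\frac1n\sum_j\gamma_j\ge\log_2n-12$. Together with (\ref{eq-dim}), this proves the last bound.
\end{proof}

The exact value requires more than counting. The next lemma shows that every short PE sequence contains a positivity certificate for almost all nodes. The images of the maps $F_j$ need not be convex, so a separation theorem does not apply directly. We use instead the nearest point argument of \cite{barany}.

\begin{lemma}\label{lem-cert}
Let $n\ge2$, let any two columns of $W$ be linearly independent, and let $U$ be PE for $W$ with length $N=n+r$. Then there exist $\lambda\in\R^N$ and $J\subseteq\Z_{[1,n]}$ with $|J|\ge n-r$ such that
\begin{align}
\lambda^\top a_j&=0\quad\text{for all }j,\label{eq-c1}\\
\lambda^\top F_j(\delta)&>0\quad\text{for all }j\in J,\ \delta\notin\R w_j.\label{eq-c2}
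\end{align}
With $I_+=\{i:\lambda_i>0\}$ and $I_-=\{i:\lambda_i<0\}$, the following hold.
\begin{itemize}
\item[(a)] For $j\in J$, the inputs $u_i$, $i\in I_+$, that are orthogonal to $w_j$ span $w_j^\perp$.
\item[(b)] Any two distinct $j,k\in J$ are separated by some $u_i$ with $i\in I_-$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem-count}, the space $Q=\{a_1,\ldots,a_n\}^\perp$ has dimension $r$. Let $P$ be the orthogonal projection onto $Q$, and define
\begin{align*}
C_j&=\{PF_j(\delta):\delta\perp w_j,\ \|\delta\|=1\},\\
C&=\Big\{\sum_j\alpha_jc_j:c_j\in C_j,\ \alpha_j\ge0,\ \sum_j\alpha_j=1\Big\}.
\end{align*}
These sets are compact, and they are nonempty since $m\ge2$.

We have $0\notin C$. Otherwise, $\sum_jF_j(\alpha_j\delta_j)=\sum_j\tau_ja_j$ for some unit vectors $\delta_j\perp w_j$ and some $\tau_j\in\R$. By (\ref{eq-shift}), the vectors $\alpha_j\delta_j-\tau_jw_j$ would be a nonzero solution of (\ref{eq-crit}).

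Let $\lambda=\sum_j\alpha_jc_j\ne0$ have minimal Euclidean norm in $C$. Then (\ref{eq-c1}) holds because $\lambda\in Q$. Since $\lambda$ has minimal norm in the convex hull of $c_1,\ldots,c_n$, we have $\lambda^\top c_j\ge\|\lambda\|^2$, with equality whenever $\alpha_j>0$. The points with $\alpha_j>0$ thus lie in an affine space of dimension $r-1$. By Carath\'eodory's theorem, we may assume that at most $r$ of the $\alpha_j$ are nonzero.

Set $J=\{j:\alpha_j=0\}$. For $j\in J$ and any $c\in C_j$, the segment from $\lambda$ to $c$ lies in $C$, so $\lambda^\top c\ge\|\lambda\|^2>0$. Homogeneity, (\ref{eq-shift}) and (\ref{eq-c1}) now give (\ref{eq-c2}).

If (a) fails, some $\delta\notin\R w_j$ is orthogonal to all the inputs named there. This gives the contradiction
\begin{align*}
0<\lambda^\top\big(F_j(\delta)+F_j(-\delta)\big)=\sum_{i:\,u_i^\top w_j=0}\lambda_i|u_i^\top\delta|\le0.
\end{align*}

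For (b), let $\varphi(x)=\sum_i\lambda_i\sigma(u_i^\top x)$. If no input indexed by $I_-$ separates $j$ and $k$, the terms with $i\in I_-$ are affine on the segment from $w_j$ to $w_k$. Then $\varphi$ is convex on this segment. It vanishes at both ends by (\ref{eq-c1}), so it is nonpositive on the segment. However, (\ref{eq-local}) and (\ref{eq-c2}) give $\varphi(w_j+\tau(w_k-w_j))>0$ for small $\tau>0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th-main}
Every $W\in\R^{m\times n}$ of full column rank satisfies
\begin{align}\label{eq-rect}
m+\log_2n-12\le N^*(W)\le m+q+1.
\end{align}
If $m=n\ge2$, then $N^*(W)\in\{n+q,\,n+q+1\}$, and
\begin{align*}
N^*(W)=n+q+1\quad\text{whenever }n>2^{q-1}+q.
\end{align*}
\end{theorem}

\begin{proof}
The bounds (\ref{eq-rect}) follow from Theorem~\ref{th-upper} and Lemma~\ref{lem-count}. Let $m=n\ge2$, let $U$ be PE with length $n+r$, where $r\ge0$ by Lemma~\ref{lem-count}, and take $\lambda$, $J$, $I_\pm$ from Lemma~\ref{lem-cert}. We claim that
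\begin{align}\label{eq-J}
|J|\le2^{r-1}\quad\text{if }|J|\ge2.
\end{align}

By (b), the sets $A_j=\{i\in I_-:u_i^\top w_j>0\}$, $j\in J$, are distinct. This proves (\ref{eq-J}) if $|I_-|\le r-1$. Assume therefore that $|I_-|\ge r$. Applying (a) to two elements of $J$ shows that the inputs indexed by $I_+$ span $\R^n$. Hence they form a basis, $|I_-|=r$, and no entry of $\lambda$ is zero.

By (a), each $w_j$, $j\in J$, is orthogonal to all vectors of this basis except one, say $u_{i(j)}$. The indices $i(j)$ are distinct because the columns are independent. Furthermore,
\begin{align}\label{eq-pos}
u_{i(j)}^\top w_j>0.
\end{align}
Otherwise, the nonnegative vector $a_j$ would be supported on $I_-$, and (\ref{eq-c1}) would force $a_j=0$, contrary to Lemma~\ref{lem-count}.

Take distinct $j,k\in J$ and consider $F_j(-w_k)$. Its entries indexed by $I_+\setminus\{i(k)\}$ vanish, since $u_i^\top w_k=0$ for these $i$. Its entry $i(k)$ equals $\sigma(-u_{i(k)}^\top w_k)$, which is zero by (\ref{eq-pos}). By (\ref{eq-c2}), it must therefore have a negative entry at some $i\in I_-$. By (\ref{eq-F}), this requires $u_i^\top w_j>0$ and $u_i^\top w_k>0$. Thus $A_j\cap A_k\ne\emptyset$.

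Consequently $r\ge1$, and each of the $2^{r-1}$ pairs of complementary subsets of $I_-$ contains at most one of the sets $A_j$. This proves (\ref{eq-J}).

Since $|J|\ge n-r$, we obtain $n-r\le\max\{1,2^{r-1}\}$. As $n\ge2$, this excludes $r=0$ and gives
\begin{align*}
n\le2^{r-1}+r\le2^r.
\end{align*}
Hence $r\ge q$, and $r=q$ is possible only if $n\le2^{q-1}+q$.
\end{proof}

\begin{remark}
Among the widths $n\le n_0$, only $O(\log^2n_0)$ satisfy $n\le2^{q-1}+q$. For all other widths, (\ref{eq-design}) is a shortest PE sequence for every matrix covered by \cite[Th.~1]{yang1}.
\end{remark}

\begin{remark}
By Lemma~\ref{lem-crit}, homogeneity and compactness, every PE sequence gives a bound $\|W'-W\|\le L\|\mathscr{H}_U(W')-\mathscr{H}_U(W)\|$ for some $L>0$ and all $W'$ near $W$. Like the sequences in \cite{yang1,yang2}, ours depend on $W$. Unlike those, a sequence with $N<mn$ cannot be PE for all states in an open set. Indeed, every open set contains a state near which $\mathscr{H}_U$ is linear. The length $mn$ is thus needed to excite a whole neighborhood with one sequence, but not for local observability of a state.
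\end{remark}

\subsection{Persistently Exciting Input Design for Any Width}

We now allow $n>m$. For columns in general position and large $m$, the lower bound $N\ge n$ of Lemma~\ref{lem-count} turns out to be asymptotically exact.

\begin{theorem}\label{th-gp}
Let $n>m\ge2$, and let any $m$ columns of $W$ be linearly independent. For $c\in\Z_{[1,m-1]}$, set $b=\lfloor(m-1)/c\rfloor$ and $p=\lceil\log_2(b+1)\rceil$. Then
\begin{align}\label{eq-gp}
N^*(W)\le\lceil n/b\rceil\,(b+c+2p+4).
\end{align}
In particular, $n\le N^*(W)\le(1+C_0m^{-1/3})n$ for an absolute constant $C_0$.
\end{theorem}

\begin{proof}
Let $s=\lceil n/b\rceil$ and $d=m-cb$, so that $s>c$ and $1\le d\le c$. A PE sequence for a matrix is also PE for any subset of its columns. After appending columns in general position, we may therefore assume $n=sb$. Split $\Z_{[1,n]}$ into blocks $B_1,\ldots,B_s$ of size $b$, indexed modulo $s$, and define
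\begin{align*}
S_t&=B_t\cup\cdots\cup B_{t+c-1},\\
K_t&=\mathrm{span}\{w_j:j\in S_t\setminus B_t\}.
\end{align*}
Since $|S_t|=cb\le m-1$, the columns indexed by $S_t$ are independent, and their span contains no other column.

\emph{Step 1: primary inputs.} For each $t$, choose $\nu_t$ orthogonal to the columns indexed by $S_t$ and to no other column. Let $P_t=\{j:\nu_t^\top w_j>0\}$. Complete $\nu_t$ to a basis of the $d$-dimensional space $\{w_j:j\in S_t\}^\perp$, using vectors close to $\nu_t$. For $k\in B_t$, choose $z_k$ with $z_k^\top w_k=1$ and $z_k^\top w_j=0$ for $j\in S_t\setminus\{k\}$, and set
\begin{align*}
u_k=\nu_t+\varepsilon_kz_k
\end{align*}
with a small $\varepsilon_k\ne0$. Let $\mathcal{U}_t$ be the set of these $d+b$ vectors. It is a basis of $K_t^\perp$. We take all of them so close to $\nu_t$ that they have the same signs as $\nu_t$ on the columns outside $S_t$.

The signs of the $\varepsilon_k$ are fixed as follows. Define $Z\in\R^{n\times n}$ by $Z_{k,j}=\chi(\nu_t^\top w_j)z_k^\top w_j$ for $k\in B_t$. The polynomial $\det(Z+\mathrm{diag}(x))$ is affine in each $x_k$ and has coefficient one at $x_1\cdots x_n$. It is therefore nonzero at some $x\in\{0,1\}^n$. We choose the signs so that $\chi(\varepsilon_k)=x_k$.

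\emph{Step 2: auxiliary inputs.} Fix $t$. Label the elements of $B_t$ by distinct nonzero words in $\{0,1\}^p$, and the other elements of $S_t$ by the zero word. For $l\le p$, let $A_l\subseteq S_t$ consist of the elements whose $l$th bit is one. Let $A_{p+1}=S_t$ and $A_{p+2}=\emptyset$.

Because the columns indexed by $S_t$ are independent, a small perturbation of $\nu_t$ gives a vector $v_l$ with $v_l^\top w_j>0$ on $P_t\cup A_l$ and $v_l^\top w_j<0$ elsewhere. The span of the vectors $(\chi(v_l^\top w_j))_j$, $l\in\Z_{[1,p+2]}$, contains every $g\in\R^n$ that equals one on $P_t$, vanishes outside $P_t\cup S_t$, and is an affine function of the label on $S_t$.

For each $u\in\mathcal{U}_t$ we select such a vector $g_u$ by giving its values on $S_t$. With $\mathrm{dist}$ denoting the Hamming distance of labels, set
\begin{align*}
g_{u_k}(j)=\begin{cases}\mathrm{dist}(j,k)/(p+1),&\varepsilon_k<0,\\1-\mathrm{dist}(j,k)/(p+1),&\varepsilon_k>0.\end{cases}
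\end{align*}
For the other $d$ vectors $u$, set $g_u(j)=1/2$. Then, for all $j\in\Z_{[1,n]}$,
\begin{align}\label{eq-g}
\begin{aligned}
g_u(j)&=\chi(u^\top w_j)&&\text{if }u^\top w_j\ne0,\\
g_u(j)&\in(0,1)&&\text{if }u^\top w_j=0.
\end{aligned}
\end{align}
Write $g_u(j)=\sum_l\alpha_{u,l}\chi(v_l^\top w_j)$, and set
\begin{align*}
v_l'=v_l+\varepsilon\sum_{u\in\mathcal{U}_t}\alpha_{u,l}u,
\end{align*}
where $\varepsilon>0$ is so small that $v_l'$ and $v_l$ have the same signs on all columns. The input sequence consists of $\mathcal{U}_t$ and the vectors $v_l,v_l'$, for all $t$. Its length is $s(d+b+2p+4)$, which is at most the bound in (\ref{eq-gp}).

\emph{Step 3: directions.} Let $(\delta_j)_j$ solve (\ref{eq-crit}). Denote by $Y(u)$ the entry of the left-hand side of (\ref{eq-crit}) that belongs to the input $u$. For each $t$, (\ref{eq-g}) gives
\begin{align*}
0&=\sum_{u\in\mathcal{U}_t}Y(u)-\frac1\varepsilon\sum_l\big(Y(v_l')-Y(v_l)\big)\\
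&=\sum_{u\in\mathcal{U}_t}\ \sum_{j:\,u^\top w_j=0}\big(\sigma(u^\top\delta_j)-g_u(j)u^\top\delta_j\big).
\end{align*}
By (\ref{eq-kink}), $u^\top\delta_j=0$ whenever $u\in\mathcal{U}_t$ and $u^\top w_j=0$. For $j\in S_t\setminus B_t$ this applies to the whole basis $\mathcal{U}_t$, and for $j\in B_t$ to all its elements except $u_j$. Thus
\begin{align}\label{eq-K}
\delta_j\in K_t+\R w_j\quad\text{for all }j\in S_t.
\end{align}

Fix $j\in B_t$. For $t-c+1\le a\le t$, let $L_a$ be the span of the columns in the blocks $B_a,\ldots,B_t$. Applying (\ref{eq-K}) to $S_{t-c+1}$ gives $\delta_j\in L_{t-c+1}$. Suppose that $\delta_j\in L_a$ with $a<t$. Then $j\in S_a\setminus B_a$, so $\delta_j\in K_a$ by (\ref{eq-K}). The columns indexed by $S_a$ are independent, and hence $\delta_j\in L_a\cap K_a=L_{a+1}$. By induction and (\ref{eq-K}),
\begin{align*}
\delta_j\in L_t\cap(K_t+\R w_j)=\R w_j.
\end{align*}

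\emph{Step 4: lengths.} Write $\delta_j=\tau_jw_j$, so that $Y(u)=\sum_j\tau_j\sigma(u^\top w_j)$. For $k\in B_t$,
\begin{align*}
0=\frac{Y(u_k)-Y(\nu_t)}{\varepsilon_k}=(Z\tau)_k+\chi(\varepsilon_k)\tau_k.
\end{align*}
The choice of signs in Step~1 gives $\tau=0$. By Lemma~\ref{lem-crit}, the sequence is PE, which proves (\ref{eq-gp}).

Finally, for the original $n$, the bound (\ref{eq-gp}) is at most $(n+b)(1+(c+2p+4)/b)$. For $c=\lfloor m^{1/3}\rfloor$, the number $b$ is of order $m^{2/3}$. Since $n>m$, the last claim follows.
\end{proof}

\begin{remark}
An excess over $n$ cannot be avoided. Let $w_j=(1,j,\ldots,j^{m-1})^\top$ with $n>m\ge2$, and apply Lemma~\ref{lem-cert} to a shortest PE sequence, which contains no zero input. Each $u_i^\top w_j$ is a nonzero polynomial in $j$ with at most $m-1$ real roots. Thus (a) gives $|I_+|\ge|J|$, and (b), applied to consecutive elements of $J$, gives $|I_-|\ge(|J|-1)/(m-1)$. From $n+r\ge|I_+|+|I_-|$ and $|J|\ge n-r$ we obtain
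\begin{align*}
N^*(W)\ge n+\frac{n-1}{2m-1}.
\end{align*}
For $n\ge m^2$, the choice $c=1$ in (\ref{eq-gp}) gives $N^*(W)\le n+O(n\log m/m)$. In this range, the worst-case excess is therefore determined up to a factor $O(\log m)$.
\end{remark}

It remains to treat columns with arbitrary linear dependencies. The next lemma is a geometric form of a property of the characteristic generators of a linear code \cite{koetter}. We include a proof for completeness.

\begin{lemma}\label{lem-kv}
Let $g_1,\ldots,g_d\in\R^m$ be nonzero vectors spanning a space $L$ of dimension $\rho$. There are $m-\rho+d$ vectors $p_i$ such that, for each $j$, those orthogonal to $g_j$ span $g_j^\perp$.
\end{lemma}

\begin{proof}
Extend the indices periodically. For each $i$, let $\pi(i)>i$ be minimal with $g_i\in\mathrm{span}\{g_{i+1},\ldots,g_{\pi(i)}\}$. Choose $p_i\in L$, periodically in $i$, orthogonal to $g_{i+1},\ldots,g_{\pi(i)-1}$ but not to $g_i$. Add a basis of $L^\perp$ to these $d$ vectors.

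Fix $j$. Exactly $\rho-1$ indices $i\in\Z_{[j-d+1,j-1]}$ satisfy $g_i\notin\mathrm{span}\{g_{i+1},\ldots,g_j\}$. For each of them $\pi(i)>j$, so $p_i$ is orthogonal to $g_{i+1},\ldots,g_j$ but not to $g_i$. By this triangular structure, these $p_i$ are independent. Together with $L^\perp$, they span $g_j^\perp$.
\end{proof}

\begin{theorem}\label{th-all}
For every nonzero $W\in\R^{m\times n}$ there is a sequence of at most $m+3n+2$ inputs such that every weight matrix $W'$, of any width, with the same outputs as $W$ satisfies $h(W',\cdot)=h(W,\cdot)$.

Moreover, $W$ is locally observable if and only if the functions $u\mapsto\sigma(u^\top w_j)$, $j\in\Z_{[1,n]}$, are linearly independent. In that case,
\begin{align*}
\max\{m,n\}\le N^*(W)\le m+3n+2.
\end{align*}
\end{theorem}

\begin{proof}
Let $\R g_1,\ldots,\R g_d$, $d\le n$, be the distinct lines spanned by nonzero columns of $W$. Choose $\eta$ not orthogonal to any of them, and scale the $g_j$ so that $\eta^\top g_j=1$. Choose $\xi$ such that the numbers $\xi^\top g_j$ are distinct. After reordering, pick
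\begin{align*}
\theta_1<\xi^\top g_1<\theta_2<\cdots<\theta_d<\xi^\top g_d,
\end{align*}
and set $v_l=\xi-\theta_l\eta$. Then $v_l^\top g_j$ is positive for $l\le j$ and negative for $l>j$. For any $x$, the sequence $v_l^\top x$ is monotone in $l$. Hence $A(x)=\{l:v_l^\top x>0\}$ equals $A(g_j)=\Z_{[1,j]}$ or $A(-g_j)=\Z_{[j+1,d]}$ for some $j\in\Z_{[1,d]}$.

Take $\rho$ and the $p_i$ from Lemma~\ref{lem-kv}, and define
\begin{align*}
f(x)&=\sum_i\sigma(p_i^\top x),\qquad\bar p=\sum_ip_i,\\
\ell_j&=\sum_i\frac{1+\mathrm{sgn}(p_i^\top g_j)}2\,p_i,
\end{align*}
where $\mathrm{sgn}(0)=0$. By (\ref{eq-kink}) and Lemma~\ref{lem-kv}, the functions
\begin{align}\label{eq-two}
f(x)-\ell_j^\top x\quad\text{and}\quad f(x)-(\bar p-\ell_j)^\top x
\end{align}
are nonnegative and can vanish only on $\R g_j$. The first vanishes at $g_j$ and the second at $-g_j$.

Set $z_0=\ell_d-\bar p$, $z_1=\ell_1+z_0$, and $z_l=\ell_l-\ell_{l-1}$ for $l\in\Z_{[2,d]}$. Then
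\begin{align}\label{eq-z}
\sum_{l=1}^jz_l-z_0=\ell_j,\qquad\sum_{l=j+1}^dz_l-z_0=\bar p-\ell_j.
\end{align}
Let $v_l'=v_l-\varepsilon z_l$, with $\varepsilon>0$ so small that $v_l'$ and $v_l$ have the same signs on all $g_j$. Define
\begin{align*}
\varphi(x)=f(x)+z_0^\top x+\frac1\varepsilon\sum_{l=1}^d\big(\sigma(v_l'^\top x)-\sigma(v_l^\top x)\big).
\end{align*}
The inequality $\sigma(a')-\sigma(a)\ge\chi(a)(a'-a)$ yields
\begin{align*}
\varphi(x)\ge f(x)-\Big(\sum_{l\in A(x)}z_l-z_0\Big)^{\!\top}x,
\end{align*}
with equality at $x=\pm g_j$. By (\ref{eq-z}), the right-hand side is one of the expressions in (\ref{eq-two}). Thus $\varphi\ge0$, and its zero set is exactly the union of the lines $\R g_j$.

Apply the inputs $p_i$, $v_l$, $v_l'$ and $\pm z_0$. There are $m-\rho+3d+2$ of them. Since $z_0^\top x=\sigma(z_0^\top x)-\sigma(-z_0^\top x)$, the sum of $\varphi$ over the columns of a weight matrix is a fixed linear combination of its outputs. If $W'$ has the same outputs as $W$, then $\sum_j\varphi(w_j')=\sum_j\varphi(w_j)=0$. Hence every column of $W'$ lies on one of the lines $\R g_j$.

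It follows that $h(W',\cdot)-h(W,\cdot)$ belongs to the span of the functions $\sigma(u^\top g_j)$ and $u^\top g_j$, which has dimension at most $d+\rho$. The matrix $(\sigma(v_l^\top g_j))_{l,j}$ is triangular and non-singular. The functions in this span that vanish at $v_1,\ldots,v_d$ therefore form a space of dimension at most $\rho$, independent of $W'$. We add at most $\rho$ inputs such that only the zero function of this space vanishes at all of them. This proves the first claim.

Suppose now that the functions $\sigma(u^\top w_j)$ are independent, so that all $w_j$ are nonzero. If $W'\in\R^{m\times n}$ is close to $W$ and has the same outputs, the above gives $w_j'=\tau_jw_j$ with $\tau_j>0$, and $\sum_j(\tau_j-1)\sigma(u^\top w_j)=0$ for all $u$. Hence $W'=W$, and the sequence is PE.

Conversely, if $W$ has a PE sequence, the vectors $a_j$ are independent by Lemma~\ref{lem-count}, and so are the functions $\sigma(u^\top w_j)$. The same lemma gives the lower bound.
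\end{proof}

\begin{remark}
The independence criterion is in line with the known symmetries of shallow ReLU networks \cite{petzka,stock,rama}. The contribution of Theorem~\ref{th-all} is the horizon, which holds with no genericity assumption. It covers every matrix in \cite[Th.~1]{yang2}. It also covers, for example, $W=[\mathrm{I}_m,-\mathrm{I}_m]$ with $m\ge2$, whose activation patterns on the open linear regions span only $m+1<2m$ dimensions.
\end{remark}

\section{NUMERICAL EXAMPLES}\label{sec-num}

For any non-singular $3\times3$ matrix $W$, such as the one excited with nine inputs in \cite[Sec.~IV]{yang1}, Theorem~\ref{th-upper} gives the six inputs $U=BW^{-1}$ with
\begin{align*}
B^\top=\begin{bmatrix}1&0&0&1&1&1\\0&1&0&1&1&-1\\0&0&1&1&-1&1\end{bmatrix}.
\end{align*}
The outputs are $(1,1,1,3,2,2)$, and no other state near $W$ produces them. The following table lists the values given by Theorem~\ref{th-main} for non-singular $n\times n$ matrices.
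\begin{center}
\begin{tabular}{r|r|r}
$n$&length in \cite{yang1,yang2}&$N^*(W)$\\\hline
$3$&$9$&$5$ or $6$\\
$8$&$64$&$12$\\
$32$&$1024$&$38$\\
$100$&$10^4$&$108$\\
$1000$&$10^6$&$1011$
\end{tabular}
\end{center}

\section{CONCLUSION}

For two-layer ReLU networks with unit output weights, the minimal horizon for local observability can be far below the number of weights. For non-singular weight matrices it is $n+\lceil\log_2n\rceil+1$ for almost all $n$, and one further input determines the weights globally up to a permutation. For columns in general position, it is asymptotic to $\max\{m,n\}$ as $m$ grows, uniformly in $n$. Two questions remain open: which of the two possible values occurs when $n\le2^{q-1}+q$, and what the best coefficient of $n$ in Theorem~\ref{th-all} is.

\end{document}
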